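\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf A Lower Bound on Sequential Rounds of Matrix-Vector Products for Channel Capacity, and a Separation from the Smallest Enclosing Ball}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we ask how many sequential steps are needed to compute the capacity of a discrete memoryless channel, which is the radius of an SEB (smallest enclosing ball) for the Kullback-Leibler divergence. We consider algorithms that, like the Arimoto-Blahut algorithm, use the channel matrix only through matrix-vector products and the entropies of its columns. They may be randomized, request many products per round, and use unlimited computation. The products are exact, and the entropies are known to within a tolerance $\tau$, where $0<\tau\le\epsilon$. We prove that an algorithm which uses $q$ products and finds the capacity to within $\epsilon$ needs at least $c\,\epsilon^{-1/2}\log^{-3/2}(q/\tau)-2$ rounds, on channels of size polynomial in $q/\tau$. The Euclidean problem is easier. For $n$ points in the unit ball, the squared radius is obtained to within $\epsilon$ from one round of $O(\epsilon^{-2}\log n)$ products, or from $O(\epsilon^{-1/3}\log^{2/3}n)$ products in all. Our construction also gives lower bounds of $\epsilon^{-1/2}$ rounds for maximum likelihood mixture weights and $\epsilon^{-1}$ rounds for packing linear programs, up to powers of $\log(q/\epsilon)$. These two bounds also hold for randomized matrix-vector algorithms, and involve no tolerance.
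\end{abstract}

\section{Introduction}
Let $\Phi=(P^1,\dots,P^n)\in\R^{d\times n}$, and let $\Delta^n$ be the set of probability vectors in $\R^n$. The squared radius of the SEB of the columns of $\Phi$ is
\begin{align}
\Gamma\triangleq\min_{Q\in\R^d}\max_i\|P^i-Q\|^2=\max_{\bm\lambda\in\Delta^n}J(\bm\lambda),\quad
J(\bm\lambda)\triangleq\sum_i\lambda_i\|P^i\|^2-\|\Phi\bm\lambda\|^2.
\end{align}
If the columns belong to $\Delta^d$, then $\Phi$ is a channel, and its capacity is
\begin{align}
C\triangleq\min_{Q\in\Delta^d}\max_iD(P^i\|Q)=\max_{\bm\lambda\in\Delta^n}I(\bm\lambda),\quad
I(\bm\lambda)\triangleq H(\Phi\bm\lambda)-\sum_i\lambda_iH(P^i).
\end{align}
Here $D$ is the Kullback-Leibler divergence, $H$ is the entropy, and logarithms are natural.

Nakagawa and Takei \cite{NT} used this resemblance to build a sequential algorithm for the SEB on the model of the Arimoto-Blahut algorithm. Earlier, Nakagawa, Watabe and Sabu \cite{NWS} carried a method for the SEB over to channels. We study how far such transfers can go. Do the two problems need the same number of steps, and must the steps be taken one after another?

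\subsection{Algorithms Considered in this Study}
An iteration of the Arimoto-Blahut algorithm \cite{Ari},\cite{Bla} computes $Q=\Phi\bm\lambda$ and then ${^t}\Phi\log Q$. Together with the entropies $H(P^i)$, these two products give all the divergences $D(P^i\|Q)$, and hence the next $\bm\lambda$. An iteration of the recurrence formula in \cite{NT} likewise needs two products and the norms $\|P^i\|$.

We consider all algorithms that access $\Phi$ in this way. They include methods with momentum, Newton-type methods with iterative linear solvers, block Krylov methods, and methods that build a preconditioner from random linear sketches. We count the total number $q$ of products and the number $R$ of rounds in which they are requested.

\subsection{Achievements of this Study}
The main result is Theorem \ref{the:main}. Suppose that the entropies are known to within $\tau$, where $0<\tau\le\epsilon$. Then, on channels of size polynomial in $q/\tau$, every randomized algorithm of the above kind that finds $C$ to within $\epsilon$ satisfies
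\[
R\ge c\,\epsilon^{-1/2}\log^{-3/2}(q/\tau)-2.
\]
The number of products enters only through a logarithm. The theorem and its proof have the following consequences.

- Separation in rounds: With polynomially many products, one round suffices for the Euclidean SEB (Theorem \ref{the:seb}). If $q$ and $1/\tau$ are polynomial in $1/\epsilon$, the capacity needs $\epsilon^{-1/2+o(1)}$ rounds.

- Separation in products: On instances of size polynomial in $1/\epsilon$, the Euclidean SEB needs at most $\epsilon^{-1/3-o(1)}$ products. The capacity, with the same tolerance $\tau=\epsilon/4$, needs at least $\epsilon^{-1/2+o(1)}$.

- Other problems: Theorem \ref{the:other} gives the exponent $1/2$ for the problem solved by the EM algorithm for mixture weights, and the exponent $1$ for packing linear programs. The latter exponent is optimal by the upper bound in \cite{DK}.

The hard channel is a chain. Each part of the chain hides many short vectors, each in a long list of decoys. The hidden vectors of one part, taken together, determine those of the next part through a known orthogonal matrix, up to a small noise. This matrix mixes the vectors so thoroughly that sketches cannot locate them in advance.

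\section{Previous Research}
The Arimoto-Blahut algorithm reaches error $\epsilon$ in $O(\epsilon^{-1}\log n)$ iterations \cite{Ari}. Sutter et al.\ \cite{SSML} applied smoothing to the dual problem. Aguirre and Ostrovskii \cite{AO} showed that the whole class of functions that are smooth relative to the entropy admits no acceleration. A lower bound for that class does not give one for the mutual information.

For the SEB, Allen-Zhu, Liao and Yuan \cite{ALY} give a method with $O(\sqrt{\epsilon^{-1}\log n})$ products, and a run time containing $\epsilon^{-1/3}$ appears in \cite{CJJS}. For the related matrix games with bounded payoffs, $\epsilon^{-2/3}$ products suffice up to logarithms \cite{KOS}. Lower bounds for these games are given in \cite{KS} for deterministic algorithms and in \cite{WF} for randomized ones. Theorem \ref{the:seb} is in line with these results and uses standard tools. We include it for comparison.

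The closest work is that of Diakonikolas and Kornowski \cite{DK}. They prove that deterministic algorithms need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products for packing linear programs, and give an algorithm that nearly matches this bound. Our bound is weaker by logarithmic factors, but it allows randomization and counts rounds.

Lower bounds on rounds are known for black-box convex optimization \cite{Nem},\cite{DG}. They hide a chain of $T$ directions behind an oracle that gives only local information. This does not carry over to products, because a matrix of rank $T$ is recovered from one round of $O(T)$ random products.

We borrow several ideas. The chain is a form of pointer chasing \cite{NW}. The mixing matrix is a variant of the randomized Hadamard transform \cite{AC}. Conditioning a Gaussian matrix on adaptive products is standard; see \cite{SER}. Choosing from a list with probabilities proportional to a likelihood ratio is the idea of the likelihood encoder \cite{SCP}.

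\section{Formulation of the Problem}
A {\it product} is a vector $\Phi\bm x$ or ${^t}\Phi\bm y$, where the algorithm chooses the real vector $\bm x$ or $\bm y$ and receives the exact answer. A {\it $(q,R)$-algorithm} requests at most $q$ products in at most $R$ rounds. The vectors of a round are Borel functions of a random seed and of the answers in earlier rounds. The output is a Borel function of the seed and all answers.

We write $[n]\triangleq\{1,\dots,n\}$. The vectors $\bm e_a$ form the standard basis, $\Pi_V$ is the orthogonal projection onto $V$, and $\Pi_V^\perp\triangleq I-\Pi_V$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,c_1,c_2$ denote positive absolute constants.

We will prove the following theorem.

\begin{theorem}\label{the:main}
Let $q\ge2$ and $0<\tau\le\epsilon\le1$. There exist $n,d\le(q/\tau)^{c_1}$ and numbers $\widetilde h_1,\dots,\widetilde h_n$ with the following property. Suppose that, for every channel $\Phi\in\R^{d\times n}$ with $\max_i|H(P^i)-\widetilde h_i|\le\tau$, a $(q,R)$-algorithm outputs the capacity to within $\epsilon$ with probability at least $2/3$. Then
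\begin{align}
R\ge\frac{c}{\sqrt\epsilon\,\log^{3/2}(q/\tau)}-2.
\end{align}
\end{theorem}

\begin{remark}
\rm Replacing $H(P^i)$ by $\widetilde h_i$ changes $I(\bm\lambda)$ and $\max_iD(P^i\|Q)$ by at most $\tau$, and each of them is then evaluated with one product. Hence, for $\tau\le\epsilon/2$, the theorem also applies, with one more product and round, to algorithms that output an $\epsilon/2$-optimal $\bm\lambda$ or $Q$.
\end{remark}

\section{Upper Bounds for the Euclidean SEB}
\begin{theorem}\label{the:seb}
Let $n\ge2$, $0<\epsilon\le1$ and $\|P^i\|\le1$, and suppose that each $\|P^i\|^2$ is known to within $\epsilon/4$. With probability at least $2/3$, we can find $\Gamma$ to within $\epsilon$, and $\bm\lambda\in\Delta^n$ with $J(\bm\lambda)\ge\Gamma-\epsilon$, using either
\begin{itemize}
\item[\rm(i)] one round of $O(\epsilon^{-2}\log n)$ products, or
\item[\rm(ii)] $O(\epsilon^{-1/3}\log^{2/3}n)$ products in all.
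\end{itemize}
\end{theorem}
\pf Let $\widetilde J$ be $J$ with the known values in place of $\|P^i\|^2$, so that $|\widetilde J-J|\le\epsilon/4$. Let $G\in\R^{s\times d}$ have independent Gaussian entries of mean $0$ and variance $1/s$. One round of $s$ products gives $G\Phi$. The matrix deviation inequality \cite{LMPV} states that, for a bounded set $K$ and a standard Gaussian vector $\bm g$,
\[
\E\sup_{\bm x\in K}\big|\|G\bm x\|-\|\bm x\|\big|=O\Big(s^{-1/2}\,\E\sup_{\bm x\in K}|(\bm g,\bm x)|\Big).
\]
Take for $K$ the convex hull of the points $\pm P^i$. With probability at least $2/3$,
\begin{align}
\big|\|G\Phi\bm x\|-\|\Phi\bm x\|\big|\le\alpha\|\bm x\|_1\ \text{ for all }\bm x\in\R^n,\quad\alpha\triangleq c_2\sqrt{(\log n)/s}.\label{eqn:sketch}
\end{align}

(i) Choose $s$ so that $\alpha\le\epsilon/12$. Replacing $\Phi$ by $G\Phi$ in the quadratic term changes $\widetilde J$ by at most $3\alpha\le\epsilon/4$. The resulting function is known, and we maximize it.

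(ii) By (\ref{eqn:sketch}), the gradient of $\widetilde J$ is $4$-Lipschitz for the known norm $(\|G\Phi\bm x\|^2+\alpha^2\|\bm x\|_1^2)^{1/2}$. For $\bm\lambda^0\in\Delta^n$, the function
\[
\psi(\bm\lambda)\triangleq\tfrac12\|G\Phi(\bm\lambda-\bm\lambda^0)\|^2+\alpha^2\sum_i\lambda_i\log(n\lambda_i)
\]
is non-negative and $1$-strongly convex on $\Delta^n$ for this norm. Under these conditions, Nesterov's method \cite[Theorem 2]{Nes} has error at most $16\psi(\bm\lambda^\ast)/s^2$ after $s$ gradients, where $\bm\lambda^\ast$ maximizes $\widetilde J$. A gradient costs two products.

If $\bm\lambda^0$ has error $\delta$, then $\|\Phi(\bm\lambda^\ast-\bm\lambda^0)\|^2\le\delta$ by the optimality of $\bm\lambda^\ast$. Thus $\psi(\bm\lambda^\ast)\le\delta+\alpha^2(4+\log n)$. Initially $\delta\le2$. We run the method twice, taking the first output as the second $\bm\lambda^0$. The final error is $O(s^{-4}+s^{-3}\log^2n)$, which is at most $\epsilon/2$ for some $s=O(\epsilon^{-1/3}\log^{2/3}n)$.\epf

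\section{Construction of Hard Channels}
Fix integers $k,q,T$ with $2\le T\le k$ and $1\le q\le k^{1/4}/5$. We assume that $k$ exceeds a large absolute constant $k_0$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $q$ and $T$. Let $N$ be the power of $2$ in $[k^{40},2k^{40})$, and put
\begin{gather*}
b\triangleq N^{16},\quad\rho\triangleq1-k^{-1/2},\quad\eta\triangleq k^{-1/4},\\
L\triangleq7\sqrt{\log N},\quad m\triangleq2\log_2N+1,\quad w\triangleq T(m+1).
\end{gather*}
A vector $\bm u\in\R^{Nk}$ is divided into blocks $\bm u_B\in\R^k$, $B\in[N]$. A matrix is divided into $k\times k$ blocks in the same way.

\subsection{Mixing Matrix}
\begin{lemma}\label{lem:mix}
There is a matrix $M=M_m\cdots M_1\in\R^{Nk\times Nk}$ with the following properties.
\begin{itemize}
\item[\rm(i)] Each $M_l$ is orthogonal, and its non-zero entries have absolute value at least $1/2$.
\item[\rm(ii)] Every block satisfies $\|M_{B'B}\|_F\le kN^{-2/5}$.
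\item[\rm(iii)] Let $X_1,\dots,X_N\in\R^{k\times k}$ be orthogonal projections of rank at most $q$, and put $Y_{B'}\triangleq\sum_BM_{B'B}X_B\,{^t}M_{B'B}$. Then $\|Y_{B'}\|>2q/k$ for at most $k^6N^{1/5}$ indices $B'$.
\end{itemize}
\end{lemma}
\pf See Appendix \ref{app:mix}.\epf

\subsection{Random Chain}
We define two distributions $\PP_+$ and $\PP_-$. First we draw independent {\it pointers} $a(t,B)$ for $0\le t\le T$ and $B\in[N]$. Each is uniform on its {\it range}. The range is $\{1\}$ for $t=0$, and $[b]$ for $0<t<T$. For $t=T$, it is the first half of $[b]$ under $\PP_+$ and the second half under $\PP_-$. This is the only difference between the two distributions.

For each $t\in[T]$, we draw independent standard Gaussian vectors $\bm u^t,\bm g^t\in\R^{Nk}$ and put
\[
\bm v^t\triangleq\rho M\bm u^t+\sqrt{1-\rho^2}\,\bm g^t.
\]
{\it Link $t$} consists of $2N$ matrices $A_{t,B},A'_{t,B}\in\R^{k\times b}$, which we call {\it panels}. The columns indicated by the pointers are
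\begin{align}
A_{t,B}\,\bm e_{a(t-1,B)}=\bm u^t_B,\qquad A'_{t,B}\,\bm e_{a(t,B)}=\bm v^t_B.
\end{align}
All other entries are independent standard Gaussian variables.

\subsection{Channel Matrix $\Phi_0$}
Let $\mathcal Y$ consist of $w$ {\it layers} $(t,l)$, $t\in[T]$, $0\le l\le m$, each of which is a copy of $[Nk]$. The output alphabet is $\mathcal Y\times\{+,-\}$. Its size is $d_0\triangleq2wNk$, and $Q^0$ denotes the uniform distribution on it. An input is specified by two vectors $\bm\mu,\bm\sigma\in\R^{\mathcal Y}$, and its column is
\begin{align}
P(j,\pm)\triangleq\frac{\mu_j\pm\sigma_j}{2\|\bm\mu\|_1}.
\end{align}
This is a probability vector if $|\sigma_j|\le\mu_j$ for all $j$. There are two kinds of inputs. Unspecified coordinates are zero.

\smallskip
\noindent\underline{Gates.} For $t\in[T]$, $l\in[m]$, $j\in[Nk]$ and $\gamma=\pm1$, there is an input $(t,l,j,\gamma)$. On layer $(t,l-1)$ it has $\bm\mu=\bm e_j$ and $\bm\sigma=-\gamma\bm e_j/2$. On layer $(t,l)$, $\bm\mu$ is the entrywise square of $M_l\bm e_j$, and $\bm\sigma=\gamma M_l\bm e_j/2$.

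\smallskip
\noindent\underline{Candidates.} For $0\le t\le T$, $B\in[N]$ and $a\in[b]$, there is an input $(t,B,a)$, except that for $t=0$ we keep only $a=1$. If $t\ge1$, then on block $B$ of layer $(t,m)$ it has $\bm\mu=\bm1$ and $\bm\sigma=-A'_{t,B}\bm e_a/(2L)$. If $t<T$, then on block $B$ of layer $(t+1,0)$ it has $\bm\mu=\bm1$ and $\bm\sigma=A_{t+1,B}\bm e_a/(2L)$.

\smallskip
Let $\Phi_0$ be the matrix with these columns $P^i$. We also define a fixed vector $\bm r$. Its entry is $1$ for the candidates with $t=0$, is $-1$ for the candidates with $t=T$ and $a>b/2$, and is $0$ for all other inputs.

\begin{lemma}\label{lem:value}
There are fixed numbers $h_i\in[0,\log d_0]$ such that the following holds with probability $1-o(1)$ under each of $\PP_\pm$. The matrix $\Phi_0$ is a channel, $|H(P^i)-h_i|\le\eta$ for all $i$, and:
\begin{itemize}
\item[$(+)$] Under $\PP_+$, there is an input distribution $\bm\lambda^+$, vanishing wherever $r_i=-1$, such that $(\bm r,\bm\lambda^+)=1/(2w)$ and $|\Phi_0\bm\lambda^+-Q^0|\le\eta Q^0/2$ entrywise.
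\item[$(-)$] Under $\PP_-$, there is a function $f$ on the outputs such that $|f|\le2L^2$, $\E_{Q^0}f=0$, $\E_{Q^0}f^2\le8L^2$, and $\E_{P^i}f\ge r_i-\eta$ for all $i$.
\end{itemize}
\end{lemma}
\pf Let $\bm z\in\R^{\mathcal Y}$ equal $\bm z^{t,l}\triangleq M_l\cdots M_1\bm u^t$ on layer $(t,l)$. The entries of the panels, of $\bm z$ and of the $\bm g^t$ are at most $N^{18}$ standard Gaussian variables. With probability $1-o(1)$, all of them lie in $[-L,L]$. Then $\Phi_0$ is a channel, by Lemma \ref{lem:mix}(i).

Bernstein's inequality and a union bound give, with probability $1-o(1)$, for all $t,B,a$,
\begin{align}
\begin{split}
\big|k^{-1}(\bm z^{t,0}_B,A_{t,B}\bm e_a)-1\{a=a(t-1,B)\}\big|&\le\eta,\\
\big|k^{-1}(\bm z^{t,m}_B,A'_{t,B}\bm e_a)-1\{a=a(t,B)\}\big|&\le\eta.
\end{split}\label{eqn:inner}
\end{align}
Indeed, each inequality fails with probability $e^{-\Omega(\sqrt k)}$, and there are $k^{O(1)}$ of them.

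The entropy of a gate is not random. The entropy of a candidate is $\log\|\bm\mu\|_1$ plus the average of the binary entropies of $(1+\sigma_j)/2$ over its $k$ or $2k$ coordinates. These $\sigma_j$ are independent Gaussian variables of variance $1/(4L^2)$. We define $h_i$ as the mean of this expression with each $\sigma_j$ clipped to $[-1/2,1/2]$. Hoeffding's inequality and the same union bound give $|H(P^i)-h_i|\le\eta$.

$(+)$ Give weight $1$ to each candidate $(t,B,a(t,B))$, weight $0$ to the other candidates, and weight $(1+\gamma z^{t,l-1}_j/L)/2$ to the gate $(t,l,j,\gamma)$. The weighted sum of the vectors $\bm\mu$ equals $2$ in every coordinate. The weighted sum of the vectors $\bm\sigma$ vanishes except on the layers $(t,m)$. There it is $(M\bm u^t-\bm v^t)/(2L)$, whose entries are at most $(\eta^2+\sqrt2\eta)/2\le\eta$ in absolute value. Multiply each weight by $\|\bm\mu\|_1/d_0$ to obtain $\bm\lambda^+$. The candidates with $t=0$ receive total mass $Nk/d_0=1/(2w)$.

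$(-)$ Put $f(j,\pm)\triangleq\pm2Lz_j$. By (\ref{eqn:inner}), $\|\bm z^{t,l}\|^2=\|\bm u^t\|^2\le2Nk$, which bounds $\E_{Q^0}f^2$. For any input, $\E_Pf=2L(\bm z,\bm\sigma)/\|\bm\mu\|_1$. This is $0$ for a gate, because $M_l$ is orthogonal. By (\ref{eqn:inner}), for a candidate it is within $\eta$ of $1$ if $t=0$, of $0$ if $0<t<T$, and of $-1\{a=a(T,B)\}$ if $t=T$. Under $\PP_-$ we have $a(T,B)>b/2$, so it is always at least $r_i-\eta$.\epf

\section{Measurements of One Link}
In this section we fix one link, omit $t$, and index its panels $A_p$ by $p$. Let $\PP_0$ be the distribution under which all entries are independent standard Gaussian variables. Given pointers $a_p$, put $\bm x\triangleq(A_p\bm e_{a_p})_p$. Under $\PP_\pm$, this vector has the law
\[
\mathcal G\triangleq\mathcal N(\bm0,\Sigma),\qquad\Sigma\triangleq\begin{pmatrix}I&\rho\,{^t}M\\\rho M&I\end{pmatrix},
\]
and the eigenvalues of $\Sigma$ lie in $[k^{-1/2},2]$. Let $\Lambda$ be the density of $\mathcal G$ with respect to $\mathcal N(\bm0,I)$. Given the pointers, the link has density $\Lambda(\bm x)$ with respect to $\PP_0$.

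\subsection{Records and Exposed Columns}
A product with $\Phi_0$ is determined by one vector $A_p\bm\xi_p$ for each panel, and a product with ${^t}\Phi_0$ by one vector ${^t}A_p\bm\xi_p$ for each panel. Here the $\bm\xi_p$ depend only on the request. So the answers are determined by a {\it record}, which consists of subspaces $U_p\subset\R^b$, $V_p\subset\R^k$ and the matrices $A_p\Pi_{U_p}$, $\Pi_{V_p}A_p$. Each product adds at most one dimension to each subspace.

Under $\PP_0$, given the record, the panels are independent, and
\begin{align}
\Pi_{V_p}^\perp A_p\Pi_{U_p}^\perp\ \text{ is a standard Gaussian element of }V_p^\perp\otimes U_p^\perp.\label{eqn:fresh}
\end{align}
This holds also for adaptively chosen subspaces, by induction: each new measurement reveals an orthogonal projection of the remaining Gaussian part, and this projection is determined by the past.

Put $\bm y_p(a)\triangleq\Pi_{V_p}A_p\bm e_a$. We call the index $a$ {\it exposed} in panel $p$ if $V_p\ne\R^k$ and
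\[
\max\big\{\|\Pi_{U_p}\bm e_a\|,\ \|\Pi_{V_p}^\perp A_p\Pi_{U_p}\bm e_a\|\big\}>N^{-3}.
\]
For a fixed record and fixed pointers, let $\overline\Lambda$ be the mean of $\Lambda(\bm x)$ under (\ref{eqn:fresh}). Let $\Lambda_V$ be the density of $\bm y\triangleq(\Pi_{V_p}\bm x_p)_p$ under $\mathcal G$, with respect to the standard Gaussian law. In this definition the subspaces are regarded as fixed.

\begin{lemma}\label{lem:left}
If no $a_p$ is exposed and $\|\bm y_p(a_p)\|\le k$ for all $p$, then $\overline\Lambda\ge e^{-1/N}\Lambda_V(\bm y)$.
\end{lemma}
\pf Put $\delta\triangleq N^{-3}$ and $\bm x'_p\triangleq\Pi_{V_p}^\perp\bm x_p$. Panels with $V_p=\R^k$ contribute nothing below. For the others, (\ref{eqn:fresh}) says that $\bm x'_p$ is Gaussian on $V_p^\perp$, with a mean of norm at most $\delta$ and covariance $s_p^2I$, where $1-\delta^2\le s_p^2\le1$. Its density $\phi_p$ with respect to the standard Gaussian law satisfies
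\[
\log\phi_p(\bm x'_p)\ge\frac{\|\bm x'_p\|^2}2-\frac{(\|\bm x'_p\|+\delta)^2}{2(1-\delta^2)}\ge-\delta(1+\|\bm x'_p\|^2).
\]
By Bayes' formula, $\overline\Lambda/\Lambda_V(\bm y)=\E_{\mathcal G}[\prod_p\phi_p(\bm x'_p)\mid\bm y]$. The bounds on the eigenvalues of $\Sigma$ give
\[
\E_{\mathcal G}[\|\bm x\|^2\mid\bm y]\le2Nk+2\sqrt k\,\|\bm y\|^2\le N^2-2N.
\]
The lemma follows from Jensen's inequality.\epf

\subsection{Order of the Panels}
We will factor $\Lambda_V$ into conditional densities, one for each panel, and we need every factor to be moderate. The measurements of $\bm u$ can almost determine those of a few blocks of $\bm v$. We therefore put these blocks early in the order.

Let $S\subset[N]$ with $|S|\le k^6N^{1/5}$. Suppose that $V_p=\R^k$ for the panels $A_B$, $B\in S$, and that $\dim V_p\le q$ for all other panels. Apply Lemma \ref{lem:mix}(iii) with $X_B=0$ for $B\in S$, and with $X_B$ the projection onto the subspace $V_p$ of the panel $A_B$ for $B\notin S$. Put
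\begin{align}
S'\triangleq\{B':\|Y_{B'}\|>2q/k\},\qquad\text{so that }|S'|\le k^6N^{1/5}.\label{eqn:heavy}
\end{align}
We arrange the panels in four groups, each in increasing order of $B$:
\begin{center}
(1) $A_B,\ B\in S$;\quad(2) $A'_B,\ B\in S'$;\quad(3) $A_B,\ B\notin S$;\quad(4) $A'_B,\ B\notin S'$.
\end{center}
Let $\Lambda_p$ be the conditional density under $\mathcal G$ of $\bm y_p$ given the earlier components, with respect to the standard Gaussian law on $V_p$. Then $\Lambda_V=\prod_p\Lambda_p$, and $\Lambda_p=1$ in group (1).

\begin{lemma}\label{lem:order}
Fix any values $\bm u_B$, $B\in S$, of norm at most $k$. Under $\mathcal G$ conditioned on these values, the probability that $\Lambda_p>N^2$ for some $p$ is at most $24/N$.
\end{lemma}
\pf Let $\overline{\bm y}_p$ be the conditional mean of $\bm y_p$ given the earlier components, and let $\Xi_p$ be the covariance of $\overline{\bm y}_p$ under $\mathcal G$. Since the eigenvalues of $\Sigma$ are at least $k^{-1/2}$,
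\[
\tr\Xi_p\le\sqrt k\sum_{p'<p}\|\mathrm{Cov}(\bm y_p,\bm y_{p'})\|_F^2.
\]
Distinct blocks of $\bm u$ are uncorrelated, and so are distinct blocks of $\bm v$. By Lemma \ref{lem:mix}(ii), group (1) or group (2) contributes at most $k^6N^{1/5}\cdot k^2N^{-4/5}\le1/k$ to the sum. For $p$ in group (2) or (3), there is no other contribution. For the panel $A'_{B'}$ in group (4), group (3) adds at most $\tr(\Pi_{V_p}Y_{B'})\le2q^2/k$. Hence
\begin{align}
\tr\Xi_p\le3q^2/\sqrt k\le1/8.\label{eqn:trace}
\end{align}

Let $p$ lie outside group (1). We can write
\begin{align}
\bm y_p=\overline{\bm y}_p+(I-\Xi_p)^{1/2}\bm\zeta_p,\label{eqn:innov}
\end{align}
where $\bm\zeta_p$ is standard Gaussian and independent of the earlier components. Then
\begin{align*}
\log\Lambda_p&=-\tfrac12\log\det(I-\Xi_p)-\tfrac12\|\bm\zeta_p\|^2+\tfrac12\|\bm y_p\|^2\\
&\le\tfrac18+\tfrac12\|\overline{\bm y}_p\|^2+\big((I-\Xi_p)^{1/2}\overline{\bm y}_p,\bm\zeta_p\big).
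\end{align*}
So the mean of $\Lambda_p$ over $\bm\zeta_p$ is at most $\exp(1/8+\|\overline{\bm y}_p\|^2)$.

Now write $\overline{\bm y}_p=\bm\alpha+\bm\alpha'$, where $\bm\alpha$ is the conditional mean of $\bm y_p$ given group (1). By Lemma \ref{lem:mix}(ii), $\|\bm\alpha\|\le k^6N^{1/5}\cdot kN^{-2/5}\cdot k\le1$. The vector $\bm\alpha'$ is centered Gaussian, is independent of group (1), and has covariance at most $\Xi_p$. By (\ref{eqn:trace}), $\E\exp(2\|\bm\alpha'\|^2)\le(1-4\tr\Xi_p)^{-1/2}\le\sqrt2$. Thus the conditional mean of $\Lambda_p$ is at most $\sqrt2\,e^{17/8}<12$. Markov's inequality and a union bound over the $2N$ panels complete the proof.\epf

\section{Analysis of the Number of Rounds}
We have the following theorem.

\begin{theorem}\label{the:indist}
Every $(q,T-2)$-algorithm that is applied to $\Phi_0$ and outputs a sign satisfies
\[
\PP_+(\text{\rm the output is }-)+\PP_-(\text{\rm the output is }+)\ge1-o(1).
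\]
\end{theorem}

By fixing the seed, we may assume that the algorithm is deterministic. We may also assume that it respects its budget on every real matrix. To prove the theorem, we define a simulation that constructs the chain while the algorithm runs, one link per round.

\subsection{Simulation}
Fix one of the two signs, which determines the ranges of the pointers. Draw all panels from $\PP_0$, and set $a(0,B)=1$. A link will first be {\it frozen}, which ends its record, and later {\it planted}. At the start, link $1$ is frozen with the empty record, and $S_1\triangleq\emptyset$. For $t=1,\dots,T$, we perform the following steps.

\begin{itemize}
\item[1.] Receive the requests of round $t$, if there are any. Add the corresponding measurements to the records of links $t+1,\dots,T$.
\item[2.] If $t<T$, freeze link $t+1$ as follows. Enlarge $V_p$ to $\R^k$ for the panels $A_{t+1,B}$, $B\in S_t$. With $S=S_t$, let $S_{t+1}$ be the set $S'$ in (\ref{eqn:heavy}), and order the panels accordingly. Abort if a panel of this link has more than $N^8$ exposed indices, or has $\|\bm y_p(a)\|>k$ for some $a$.
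\item[3.] If $t<T$, choose $a(t+1,B)$ for $B\in S_{t+1}$. Then choose $a(t,B)$ for $B\notin S_t$. In both cases, proceed in increasing order of $B$ and use the rule below.
\item[4.] Plant link $t$: replace its panels by a sample whose density is $\Lambda(\bm x)/\overline\Lambda$ with respect to $\PP_0$ conditioned on its record. Answer round $t$ using the current panels of all links.
\end{itemize}

\noindent\underline{Rule for choosing a pointer.} The pointer $a(t',B)$ belongs to $A'_{t',B}$ and, if $t'<T$, to $A_{t'+1,B}$. Call such a panel {\it active} if its link is already frozen. The order in Step 3 agrees with the order of the panels in each link. So, for an active panel, all earlier components of $\bm y$ are already fixed, and $\Lambda_p$ is a function of $\bm y_p(a)$. Put
\begin{align}
\omega(a)\triangleq\prod_{p\text{ active}}\Lambda_p\cdot1\{\Lambda_p\le N^2\}\cdot1\{a\text{ is not exposed in }p\}.
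\end{align}
Let $\mathcal R$ be the range of the pointer. Choose $a\in\mathcal R$ with probability $\omega(a)/((1+N^{-2})|\mathcal R|)$, and abort with the remaining probability. If these numbers sum to more than $1$, abort at once.

\smallskip
Planting preserves the record. Therefore, if there is no abort, the algorithm has received exactly the answers that the final panels would give.

\subsection{Probability of an Abort}
\begin{lemma}\label{lem:abort}
The simulation aborts with probability $o(1)$.
\end{lemma}
\pf We first consider Step 2. With probability $1-o(1)$, all columns of the initial panels have norm at most $k$. Until a link is frozen, it affects the simulation only through its record, so (\ref{eqn:fresh}) applies. When a new orthonormal vector $\bm\xi$ is added to $U_p$, the mean of $\|\Pi_{V_p}^\perp A_p\bm\xi\|^2$ is thus at most $k$. Later enlargements of $V_p$ only decrease this norm. Hence
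\[
\E\big[\|\Pi_{U_p}\|_F^2+\|\Pi_{V_p}^\perp A_p\Pi_{U_p}\|_F^2\big]\le2qk
\]
at the time of freezing, and the mean number of exposed indices in a panel is at most $2qkN^6$. By Markov's inequality over the $2NT$ panels, an abort in Step 2 has total probability at most $4Tqk/N+o(1)=o(1)$.

Next we show that the lists of columns imitate the Gaussian law. Call a subset of $\R^{2k}$ {\it simple} if it is defined by at most $4N+4$ polynomial inequalities of degree at most $2$. Let $\mathcal E$ be the following event for the initial panels. For every $t\in[T]$, every $B$, and each half of $[b]$, the empirical distribution of the vectors $(A'_{t,B}\bm e_a,A_{t+1,B}\bm e_a)$ over that half is within $N^{-7}$ of the standard Gaussian law on every simple set. For $t=T$, we use an auxiliary Gaussian matrix as $A_{T+1,B}$.

The Vapnik-Chervonenkis inequality \cite[Theorem 12.5]{DGL} bounds the probability of a deviation greater than $\delta$ for $s$ samples by $8\mathcal Se^{-s\delta^2/32}$. Here $\mathcal S$ is the largest number of subsets that the class cuts from $s$ points. Polynomials of degree at most $2$ form a space of dimension $O(k^2)$, so $\log\mathcal S=O(Nk^2\log s)$ by Sauer's lemma. For $s=b/2$ and $\delta=N^{-7}$, we have $s\delta^2=N^2/2$. Thus $\mathcal E$ has probability $1-o(1)$. The event $\mathcal E$ concerns all simple sets, so we may apply it to sets that depend on the algorithm's choices.

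We now define a potential. For a frozen link, consider $\mathcal G$ conditioned on the components of $\bm y$ that are already fixed. Let $\psi$ be the conditional probability that $\Lambda_p\le N^2$ for all remaining panels. Let $Z$ be the product of $\psi$ over the frozen links if $\mathcal E$ holds and there has been no abort, and let $Z=0$ otherwise. Initially $\E Z=1-o(1)$. Steps 1 and 4 do not change $Z$. If Step 2 does not abort, it decreases $Z$ by at most $24/N$, by Lemma \ref{lem:order}.

Consider the choice of one pointer. Condition on the initial panels and on the past, and assume that $\mathcal E$ holds and that there has been no abort. The active panels have not yet been replaced. For a hypothetical pair of columns $\bm\xi\in\R^{2k}$, let $Z'(\bm\xi)$ be the value of $Z$ after choosing it, and put
\[
F(\bm\xi)\triangleq Z'(\bm\xi)\prod_{p\text{ active}}\Lambda_p\,1\{\Lambda_p\le N^2\}.
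\]
Two active panels lie in different links. So, by the definitions of $\Lambda_p$ and $\psi$, the standard Gaussian mean of $F$ is exactly $Z$.

We claim that $F/N^4$ is an average of indicators of simple sets. First,
\[
N^{-2}\Lambda_p\,1\{\Lambda_p\le N^2\}=\int_0^11\{sN^2<\Lambda_p\le N^2\}\,ds,
\]
and $\log\Lambda_p$ has degree at most $2$ in $\bm\xi$. Second, write each $\psi$ that depends on $\bm\xi$ as an average over the remaining vectors $\bm\zeta$ in (\ref{eqn:innov}). For fixed $\bm\zeta$, the remaining components of $\bm y$ are affine in $\bm\xi$. So the event defining $\psi$ consists of at most $2N$ inequalities of degree at most $2$. At most two links are involved, and the other factors are constants in $[0,1]$. This proves the claim.

Hence the average of $F$ over the columns indexed by $\mathcal R$ is at least $Z-N^{-3}$. Removing the exposed indices loses at most $N^4\cdot2N^8/(b/2)=4N^{-4}$. The same argument with $Z'$ replaced by $1$ shows that the average of $\omega$ is at most $1+N^{-3}$, so the probabilities in the rule sum to at most $1$. The conditional mean of the new potential is therefore at least
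\[
\frac{Z-N^{-2}}{1+N^{-2}}\ge Z-2N^{-2}.
\]

There are $TN$ choices. So at the end, $\E Z\ge1-o(1)-24T/N-2T/N=1-o(1)$. Since $Z\le1$, and $Z=0$ after an abort, the lemma follows.\epf

\subsection{Comparison with the True Distribution}
\begin{lemma}\label{lem:dom}
For every event $\mathcal A$ concerning the pointers and the final panels, the simulation with sign $\pm$ satisfies
\[
\Pr(\mathcal A\text{\rm\ and no abort})\le e^{T/N}\,\PP_\pm(\mathcal A).
\]
\end{lemma}
\pf Consider a reference process with the same schedule. It never aborts, chooses every pointer uniformly from its range, and in Step 4 resamples link $t$ from $\PP_0$ conditioned on its record. By (\ref{eqn:fresh}), this resampling preserves the joint law of the records, the answers and the current panels. So the final panels have law $\PP_0$, and the pointers are uniform and independent of them. With respect to this law, $\PP_\pm$ has density $\prod_t\Lambda(\bm x^t)$, where the superscript $t$ indicates the link.

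Relative to the reference process, a choice of a pointer in the simulation has density at most $\omega(a)$, and planting has density $\Lambda(\bm x^t)/\overline\Lambda^t$. On a run without an abort, the product of all the weights $\omega$ is $\prod_t\Lambda^t_V(\bm y^t)$, because the panels that are never active have $\Lambda_p=1$. Such a run also satisfies the assumptions of Lemma \ref{lem:left} in every link. Its density is therefore at most
\[
\prod_{t=1}^T\frac{\Lambda_V^t(\bm y^t)}{\overline\Lambda^t}\,\Lambda(\bm x^t)\le e^{T/N}\prod_{t=1}^T\Lambda(\bm x^t).
\]
Integrating over $\mathcal A$ proves the lemma.\epf

\noindent{\bf Proof of Theorem \ref{the:indist}:} The simulation does not choose any pointer $a(T,B)$ before $t=T-1$, and by then the algorithm has stopped. So the probabilities $p_+,p_-$ that the algorithm outputs $+,-$ in the simulation do not depend on the sign being simulated. By Lemma \ref{lem:abort}, $p_++p_-\ge1-o(1)$. By Lemmas \ref{lem:abort} and \ref{lem:dom},
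\[
\PP_+(\text{the output is }-)\ge p_--o(1),\qquad\PP_-(\text{the output is }+)\ge p_+-o(1).
\]
Adding these inequalities completes the proof.\epf

\section{Lower Bounds for Channel Capacity and Related Problems}
\subsection{Channel Capacity}
\noindent{\bf Proof of Theorem \ref{the:main}:} Put
\begin{align}
k\triangleq\max\{k_0,\lceil(5q/\tau)^4\rceil\},\quad T\triangleq\Big\lfloor\frac1{47L(m+1)\sqrt\epsilon}\Big\rfloor,\quad g\triangleq\frac1{128L^2w^2}.\label{eqn:param}
\end{align}
Since $L(m+1)=O(\log^{3/2}(q/\tau))$, it suffices to prove $R\ge T-1$. We may assume $T\ge2$. Then $T\le k$, $\eta\le\tau\le\epsilon$ and $g\ge17\epsilon$.

We extend $\Phi_0$ so that its column entropies are canceled and replaced by the linear term $\beta\bm r$, where $\beta\triangleq1/(32L^2w)$. Let $K\triangleq8d_0$. For every input $i$, fix a distribution $\nu_i$ on $\mathbb Z/K\mathbb Z$ with
\[
\log K-H(\nu_i)=h_i+1+\beta r_i.
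\]
This is possible because the right-hand side lies in $[0,\log K]$. The channel $\Phi$ has inputs $(i,\kappa)$, $\kappa\in\mathbb Z/K\mathbb Z$. With probability $1/2$ it outputs a sample of $P^i$. Otherwise it outputs, in a separate alphabet, $\kappa$ plus a sample of $\nu_i$.

The size of $\Phi$ is $k^{O(1)}$. A product with $\Phi$ is computed from one product with $\Phi_0$. On the event of Lemma \ref{lem:value}, the column entropies of $\Phi$ are within $\tau$ of the fixed numbers $\log2+(h_i+H(\nu_i))/2$.

The mutual information of $\Phi$ is the average of those of its two parts. If $i$ has distribution $\bm\lambda$, the second part has mutual information at most $\sum_i\lambda_i(\log K-H(\nu_i))$, with equality when $\kappa$ is uniform and independent of $i$. Also, $H(\Phi_0\bm\lambda)=\log d_0-D(\Phi_0\bm\lambda\|Q^0)$. So the capacity $C$ of $\Phi$ satisfies
\begin{align}
|2C-\log d_0-1-W|\le\eta,\qquad W\triangleq\max_{\bm\lambda}\big\{\beta(\bm r,\bm\lambda)-D(\Phi_0\bm\lambda\|Q^0)\big\}.\label{eqn:CW}
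\end{align}

In case $(+)$, the choice $\bm\lambda=\bm\lambda^+$ gives $W\ge\beta/(2w)-\eta=2g-\eta$.

In case $(-)$, we use the inequality $\E_Q[\beta f]-D(Q\|Q^0)\le\log\E_{Q^0}e^{\beta f}$, which holds for every $Q$. Since $|\beta f|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
W\le\beta\eta+\log\E_{Q^0}e^{\beta f}\le\eta+8L^2\beta^2=g+\eta.
\]

By (\ref{eqn:CW}), the capacities in the two cases lie on opposite sides of a fixed interval of length $(g-4\eta)/2>2\epsilon$. Comparing the output of the algorithm with the midpoint of this interval determines the sign, with error probability at most $1/3+o(1)$ in each case. By Theorem \ref{the:indist}, this is impossible if $R\le T-2$.\epf

\subsection{Mixture Weights and Packing Linear Programs}
The next two problems are specified by the matrix alone, so no tolerance is involved.

\begin{theorem}\label{the:other}
Let $q\ge2$ and $0<\epsilon\le1$. For each task below, there exist $n,d\le(q/\epsilon)^{c_1}$ such that the stated bound holds for every $(q,R)$-algorithm that succeeds with probability at least $2/3$ on every non-negative $\Phi\in\R^{d\times n}$ with finite optimal value.
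\begin{itemize}
\item[\rm(i)] Finding $\max_{\bm\lambda\in\Delta^n}\frac1d\sum_j\log(\Phi\bm\lambda)_j$ to within $\epsilon$ requires
\[R\ge c\,\epsilon^{-1/2}\log^{-3/2}(q/\epsilon)-2.\]
\item[\rm(ii)] Finding $\max\{\sum_ix_i:\Phi\bm x\le\bm1,\ \bm x\ge\bm0\}$ to within a factor $1+\epsilon$ requires
\[R\ge c\,\epsilon^{-1}\log^{-2}(q/\epsilon)-2.\]
\end{itemize}
\end{theorem}
\pf As above, it suffices to separate the optimal values in the two cases of Lemma \ref{lem:value}.

(i) Use (\ref{eqn:param}) with $\tau=\epsilon$. Put $\beta\triangleq1/(64L^2w)$ and $\Phi\triangleq\Phi_0\,\mathrm{diag}(1+\beta r_i)$. Let $W$ be the optimal value plus $\log d_0$.

In case $(+)$, take $\lambda_i$ proportional to $\lambda_i^+/(1+\beta r_i)$. The sum of these numbers is at most $1-\beta/(4w)$. Hence $W\ge\beta/(4w)-\eta=g/2-\eta$.

In case $(-)$, the inner product of $1-\beta f$ with the $i$-th column of $\Phi$ is at most $(1+\beta r_i)(1-\beta r_i+\beta\eta)\le1+\eta$. Jensen's inequality and $|\beta f|\le1/2$ give
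\[
W\le\log(1+\eta)-\E_{Q^0}\log(1-\beta f)\le\eta+8L^2\beta^2=g/4+\eta.
\]
The gap is $g/4-2\eta>2\epsilon$.

(ii) Use the same $k$, but put $T\triangleq\lfloor1/(64L^2(m+1)\epsilon)\rfloor\le k$ and $\beta\triangleq1/(2L^2)$. After a known scaling of rows and columns, the problem
\[
\max\Big\{\sum_i(1+\beta r_i)x_i:\Phi_0\bm x\le Q^0,\ \bm x\ge\bm0\Big\}
\]
has the stated form. In case $(+)$, the vector $\bm\lambda^+/(1+\eta)$ is feasible and has value at least $(1+16\epsilon)/(1+\epsilon)$. In case $(-)$, the non-negative function $1+\beta f+\eta$ is feasible for the dual problem, so the value is at most $1+\epsilon$. The ratio of these bounds exceeds $(1+\epsilon)^2$, because $(1+\epsilon)^4\le1+15\epsilon$.\epf

\section{Conclusion and Future Work}
We proved that computing the channel capacity from $q$ matrix-vector products, with column entropies known to within $\tau$, requires $\epsilon^{-1/2}$ rounds up to a power of $\log(q/\tau)$, even with randomization. The Euclidean SEB is easier in both the number of rounds and the number of products. Thus, within this model, the correspondence used in \cite{NT},\cite{NWS} cannot carry the fastest Euclidean rates over to all channels.

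The result has the following limits. It does not cover algorithms that read all entries of the matrix, and Theorem \ref{the:main} does not cover exactly known entropies, that is, $\tau=0$. We prove no matching upper bound for the capacity. The exponent $c_1$ is very large, so the separation is asymptotic. It would be interesting to remove the tolerance, and to find the smallest alphabets for which the separation appears.

\appendix
\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
Identify $[N]$ with $\mathbb F_2^{\log_2N}$, and let $\mathcal H\triangleq N^{-1/2}((-1)^{B\cdot z})_{B,z}$ be the Hadamard matrix. Let $\pi_z\in\R^{k\times k}$, $z\in[N]$, be independent uniformly random signed permutation matrices. Put
\[
M\triangleq(\mathcal H\otimes I)\,\mathrm{diag}(\pi_z)\,(\mathcal H\otimes I),\qquad M_{B'B}=\frac1N\sum_z(-1)^{z\cdot(B+B')}\pi_z.
\]
The matrix $\mathcal H$ is a product of $\log_2N$ orthogonal matrices with non-zero entries $\pm2^{-1/2}$. This gives (i).

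The linear map $(X_B)_B\mapsto(Y_{B'})_{B'}$ is a convolution on $\mathbb F_2^{\log_2N}$. Its Fourier multiplier at $z'$ is the $k^2\times k^2$ matrix
\[
K_{z'}\triangleq\frac1N\sum_z\pi_z\otimes\pi_{z+z'}.
\]
We have $\E M=0$ and $\E K_{z'}=0$ for $z'\ne0$, while $\E K_0$ is the map $X\mapsto(\tr X/k)I$.

Changing one $\pi_z$ changes an entry of $M$ or of $K_{z'}$ by at most $4/N$. By the bounded differences inequality, an entry deviates from its mean by more than $N^{-2/5}$ with probability at most $2\exp(-N^{1/5}/8)$. There are $N^{O(1)}$ entries, so we can fix the $\pi_z$ so that no entry does. This gives (ii), and also $\|K_{z'}-\E K_{z'}\|\le k^2N^{-2/5}$ for all $z'$.

Put $\theta\triangleq\sum_B\tr X_B/(Nk)\le q/k$. By Parseval's identity,
\[
\sum_{B'}\|Y_{B'}-\theta I\|_F^2\le k^4N^{-4/5}\sum_B\|X_B\|_F^2\le k^4N^{1/5}q.
\]
Each $B'$ with $\|Y_{B'}\|>2q/k$ contributes more than $q^2/k^2$ to the left-hand side. This gives (iii).\epf

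\end{document}
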